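\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\bM}{\overline M}

\begin{document}

\title[Dividends and reinsurance under a solvency test]{Optimal dividend and reinsurance strategies when every payment must pass a solvency test with exponential horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with a diffusion reserve controls its dividends and its retention. The retention is bounded away from zero, and the drift is a positive, increasing, concave function of it. A dividend may be paid only when the conditional probability of ruin, under the strategy that will actually be followed, is at most $\eps$. The horizon of this test is an independent exponential time whose rate exceeds the discount rate. We solve the problem over all adapted strategies, assuming that an unconstrained insurer would buy some reinsurance. When the test binds, no barrier strategy is optimal. Optimal strategies exist, and they are exactly those that obey a rule in two variables: the reserve and the time since the last dividend. The dividend trigger rises strictly with this time, and every payment returns the reserve to one fixed level. Hence each payment that follows a pause is a lump sum, although there are no transaction costs.

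\medskip\noindent{\bf MSC} (2020): Primary 91G05, 93E20; Secondary 35R35, 60H30.

\medskip\noindent{\bf Keywords:} Regular-singular stochastic control; Solvency constraint; Optimal retention; Lump sum dividends; Free boundary.
\end{abstract}
\maketitle

\section{Introduction}

An insurance company decides how much risk to retain and when to pay dividends, so as to maximize the expected present value of the dividends paid before ruin. For a diffusion reserve the answer is classical. The retention is a function of the reserve, and the reserve is reflected at a constant barrier $b_0$. See H{\o}jgaard and Taksar \cite{HT} (1999) and, for reinsurance with a nonlinear price, Guo, Liu and Zhou \cite{GLZ} (2004).

The barrier $b_0$ may be too low to protect policyholders. Paulsen \cite{P} (2003) proposed raising it until the probability of ruin within a given horizon, seen from the barrier, falls to a tolerated level $\eps$. He, Hou and Liang \cite{HHL} (2008) added proportional reinsurance, and Liang and Yao \cite{LY} (2010), our starting point, treated the nonlinear model. The underlying requirement is spelled out by Bai, Hunting and Paulsen \cite{BHP} (2012): at each dividend payment, the probability of ruin under the strategy to be followed must be at most $\eps$.

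These papers use the requirement to select a member of a family of barrier or two-level strategies. Barriers are known to be optimal among all strategies under a different rule, which forbids payments below a fixed level; see \cite{P,LY} and, recently, Avanzi, Wong and Zhu \cite{AWZ} (2026). The two rules are not equivalent, because a company can also earn the right to pay by committing itself to buy more reinsurance afterwards.

A second line of work imposes one constraint at time zero. Hipp \cite{Hi} (2003) and Grandits \cite{G} (2015) constrain a ruin probability. Hern\'andez, Junca and Moreno-Franco \cite{HJM} (2018) constrain the Laplace transform of the ruin time at the discount rate. Strini and Thonhauser \cite{ST} (2021) allow two different rates and find equilibrium strategies. A test at every payment is a continuum of conditional constraints, placed at times that the company itself chooses. To our knowledge, the dividend and reinsurance problem under such a test has not been solved over all strategies.

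We solve it when the horizon is exponential, with a rate $\lambda$ larger than the discount rate $c$, and the model satisfies assumption (A) below. For $c=5\%$ this covers every mean horizon below twenty years. We identify the optimal return function, prove that it is attained, and characterize all optimal strategies. If the test binds, both the retention and the dividend trigger depend on the time since the last payment, and lump sums are necessary. In models with constant coefficients, recurring lump sums usually come from a fixed cost \cite{BHP} or from a limit on the number of payments \cite{CL}. Neither is present here. We do not treat the deterministic horizon of \cite{LY} or the case $\lambda\le c$, and we do not prove that the optimal process is unique in law.

The proof uses a Lagrange multiplier that decays between payments and is reset to one fixed value at each payment. Cumulative multipliers for forward-looking constraints come from the theory of recursive contracts; see Marcet and Marimon \cite{MM} (2019). We also borrow the approximation by Poisson decision times \cite{DW} and the topological use of the maximum principle familiar from lap number theory \cite{Ma}.

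Section 2 sets up the model. Section 3 states the main result and interprets it. Section 4 analyses the risk of a general strategy. Section 5 lists the lemmas that construct the return function, and Section 6 proves the main result. The lemmas are proved in the appendix.

\section{Nonlinear mathematical model}

A strategy $\pi$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, a progressively measurable retention $U_t\in[l,1]$, and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_t=0$ for $t<0$. The reserve is
\begin{equation}\label{model}
R_t=x+Z_t-L_t,\qquad Z_t=\int_0^t m(U_s)\,ds+\sigma\int_0^tU_s\,dW_s,
\end{equation}
and the ruin time is $\tau=\inf\{t\ge0:R_t\le0\}$. If $\tau<\infty$, we require that $R_\tau=0$ and that $L$ be constant on $[\tau,\infty)$. The return is
\[
J(x,\pi)=\E\int_{[0,\tau]}e^{-ct}\,dL_t .
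\]
Throughout we assume:
\begin{itemize}
\item[(A)] $\sigma>0$ and $0<l<1$. The function $m\in C^1[l,1]$ is positive, strictly increasing and concave, and $m'(1)<2m(1)$.
\end{itemize}
The model of \cite{GLZ} has $m(u)=\mu u-au^2-\delta$. It satisfies (A) in the regime $\mu>2a>0$, $\mu l>2\delta\ge 0$ studied in \cite{LY}.

Fix $\eps\in(0,1)$ and $\lambda>c>0$, and put $\gamma=\lambda-c$. Let $Y$ be the right-continuous version of
\[
Y_t=\E\big[e^{-\lambda(\tau-t)}\mid\mathcal F_t\big].
\]
For $t\le\tau$ this equals $\mathbb P(\tau\le t+T\mid\mathcal F_t)$, where $T$ is an independent exponential time with rate $\lambda$. We call $\pi$ \emph{solvent} if, almost surely,
\begin{equation}\label{test}
Y_t\le\eps\quad\text{for $dL$-almost every }t .
\end{equation}
The optimal return function is $V(x)=\sup\{J(x,\pi):\pi\text{ solvent}\}$.

Let $\Gamma$ be the closed support of $dL$, that is, the set of payment times. The time since the last payment is
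\[
A_t=t-\sup(\Gamma\cap[0,t]),
\]
with $A_t=\infty$ before the first payment. We set $A_{0-}=\infty$ and $R_{0-}=x$.

We recall the unconstrained solution. Put
\[
\cA^u=\tfrac12\sigma^2u^2\partial_{xx}+m(u)\partial_x,\qquad
H(p,q)=\max_{u\in[l,1]}\{m(u)p+\tfrac12\sigma^2u^2q\}.
\]
Since $m'(u)/u$ is strictly decreasing, the maximizer $\hat u(p,q)$ is unique for $p>0$. It is a continuous nonincreasing function of $-q/p$, strictly decreasing where it lies in $(l,1)$, and equal to $1$ for $q\ge0$.

Let $F$ solve $H(F',F'')=cF$ with $F(0)=0$, $F'(0)=1$. Then $F'>0$, and $F''$ has the sign of $cF-m(1)F'$. This last function has positive derivative at each of its zeros, and it cannot stay negative, for then $F$ would be bounded and $F'\to0$. So there is $b_0>0$ with $F''<0$ on $[0,b_0)$ and $F''>0$ on $(b_0,\infty)$. The equation also gives $F'(\infty)=\infty$.

Put $U_0=\hat u(F',F'')$. We have $U_0=1$ on $[b_0,\infty)$, while $m'(1)<2m(1)$ gives $U_0(0)<1$. Hence
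\[
I=\{x\in(0,b_0):l<U_0(x)<1\}\neq\emptyset .
\]
For $b\ge b_0$ let $\pi_b$ use the retention $U_0(R_t)$ and reflect the reserve at $b$. These are the strategies among which \cite{LY} chooses. The return of $\pi_b$ is
\[
g(x,b)=\frac{F(x\wedge b)}{F'(b)}+(x-b)^+ .
\]
The unconstrained optimum is $V_0=g(\cdot,b_0)$; see \cite{GLZ} or \eqref{V0} below. It is concave and $C^2$, with $V_0'\ge1$ and $V_0(x)\le x+K_0$, where $K_0=m(1)/c-b_0$. Finally, let $\eps_0$ be the value of $\E e^{-\lambda\tau}$ under $\pi_{b_0}$ with $x=b_0$.

\section{Main result}

\begin{theorem}\label{main}
Assume {\rm(A)} and $\lambda>c$. If $\eps\ge\eps_0$, then $V=V_0$ and $\pi_{b_0}$ is optimal.

If $\eps<\eps_0$, there are levels $b_0<b^*<b_\infty<\infty$, a continuous strictly increasing function $\beta$ on $[0,\infty]$ with $\beta(0)=b^*$ and $\beta(\infty)=b_\infty$, and a Borel function $U^*:[0,\infty)\times[0,\infty]\to[l,1]$ such that the following hold for every $x>0$.

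{\rm(i)} $V(x)=g(x,b_\infty)$, and an optimal strategy exists.

{\rm(ii)} A strategy is solvent and optimal if and only if, almost surely,
\begin{equation}\label{rule}
\begin{cases}
U_t=U^*(R_t,A_t)&\text{for a.e. }t<\tau,\\
R_t\le\beta(A_t)&\text{for all }t<\tau,\\
R_{t-}\ge\beta(A_{t-})\ \text{ and }\ R_t=b^*&\text{for all }t\in\Gamma .
\end{cases}
\end{equation}
Every such strategy has $Y_t=\eps$ for all $t\in\Gamma$.

{\rm(iii)} $U^*(y,\alpha)\le U^*(y,\infty)=U_0(y)$, with strict inequality if $y\in I$ and $\alpha<\infty$. Moreover $U^*(y,\alpha)\to U_0(y)$ as $\alpha\to\infty$.

{\rm(iv)} No solvent strategy whose dividend process is continuous on $(0,\infty)$ is optimal, whatever its retention. In particular, if $\pi_b$ is solvent, then $b>b_\infty$.
\end{theorem}

The trigger and the retention come from a free boundary problem. Write
\[
\cG v=H(v_x,v_{xx})-cv-\gamma Mv_M+\lambda\eps M .
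\]
Section 5 constructs, as a limit of saddle point problems, numbers $K$ and $\bM>0$, a function $v$ on $[0,\infty)\times[0,\bM]$ and a curve $B$ such that
\begin{equation}\label{FB}
\begin{cases}
\cG v=0\ \text{ for }0<x<B(M),\qquad v(0,M)=-(1-\eps)M,\\
v=x+K\ \text{ and }\ v_x=1\ \text{ for }x\ge B(M),\\
B(\bM)=b^*,\qquad c(b^*+K)=m(1)+\lambda\eps\bM .
\end{cases}
\end{equation}
With $M=\bM e^{-\gamma\alpha}$ we set
\begin{equation}\label{feedback}
\beta(\alpha)=B(M),\qquad U^*(y,\alpha)=\hat u(v_x,v_{xx})(y,M)\ \text{ for }y<\beta(\alpha),
\end{equation}
and $U^*(y,\alpha)=1$ for $y\ge\beta(\alpha)$.

\medskip\noindent{\bf Economic interpretation.}

(1) Until its first dividend the company reinsures as if it were unregulated. It waits until the reserve reaches $b_\infty$ and then pays down to $b^*$.

(2) Each dividend commits the company to extra reinsurance. The multiplier $M_t=\bM e^{-\gamma A_t}$ is the penalty that it attaches to its own ruin in order to keep this commitment. The penalty fades while nothing is paid, and the retention returns to $U_0$.

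(3) Even a tiny payment renews the commitment in full, so renewal acts like a fixed cost that grows with the length of the pause. After a pause of length $\alpha$ the company waits until it can pay $\beta(\alpha)-b^*>0$.

(4) Meeting the test by raising the barrier alone ties up too much capital. The whole optimal trigger curve lies strictly below the barrier of any solvent $\pi_b$.

\section{Analysis of risk in the model}

The first result shows that a binding test has a cost that is bounded away from zero.

\begin{theorem}\label{gap}
{\rm(i)} There is $\nu>0$ such that $\E e^{-\lambda\tau}\ge e^{-\nu x}$ for every strategy.

{\rm(ii)} If $\eps<\eps_0$, there is $d>0$ such that $J(x,\pi)\le V_0(x)-d$ for all $x$ and $\pi$ with $\E e^{-\lambda\tau}\le\eps$.
\end{theorem}

\begin{proof}
(i) If $\frac12\sigma^2l^2\nu^2-m(1)\nu\ge\lambda$, then $e^{-\lambda t-\nu R_t}$, stopped at $\tau$, is a bounded submartingale.

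(ii) The function $D_0(x,u)=cV_0(x)-\cA^uV_0(x)$ is continuous and at least $c(x-b_0)^+$. It vanishes only if $x\le b_0$ and $u=U_0(x)$. Since $V_0'\ge1$, It\^o's formula gives
\begin{equation}\label{V0}
V_0(x)-J(x,\pi)\ge\E\int_0^\tau e^{-ct}D_0(R_t,U_t)\,dt .
\end{equation}
Let $\phi(x)$ be the value of $\E e^{-\lambda\tau}$ under $\pi_b$. It solves $\cA^{U_0(x)}\phi=\lambda\phi$ on $(0,b)$ with $\phi(0)=1$ and $\phi'(b)=0$. It is nonincreasing, and constant beyond $b$. The number $\eps_1=\phi(b)$ depends continuously on $b$, so we can fix $b>b_0$ with $\eps_1>\eps$.

The function $(\lambda-\cA^u)\phi$ is bounded, is continuous for $x<b$, and vanishes where $D_0$ does. By compactness,
\[
(\lambda-\cA^u)\phi\le\tfrac12\lambda(\eps_1-\eps)+CD_0
\]
for some $C>0$. It\^o's formula, $\lambda>c$ and \eqref{V0} now give
\[
\E e^{-\lambda\tau}\ge\eps_1-\tfrac12(\eps_1-\eps)-C\big(V_0(x)-J(x,\pi)\big).
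\]
Take $d=(\eps_1-\eps)/(2C)$.
\end{proof}

The second result combines all the tests into one inequality.

\begin{theorem}\label{mult}
For any strategy and any $\bM>0$, put $M_t=\bM e^{-\gamma A_t}$ and $\Lambda_t=e^{\gamma t}M_t$. Then $\Lambda$ is nondecreasing, $d\Lambda$ is carried by $\Gamma$, and
\begin{equation}\label{Lag}
\E\Big[\int_0^\tau\lambda\eps e^{-ct}M_t\,dt-(1-\eps)e^{-c\tau}M_\tau\Big]
=\E\int_{[0,\tau]}e^{-\lambda t}(\eps-Y_t)\,d\Lambda_t .
\end{equation}
If the strategy is solvent, then $Y\le\eps$ holds $d\Lambda$-almost everywhere.
\end{theorem}

\begin{proof}
We have $\Lambda_t=\bM\exp(\gamma\sup(\Gamma\cap[0,t]))$, which gives the first two claims. Also $\int e^{-\lambda t}d\Lambda_t\le\lambda\bM/c$. Since $e^{-ct}M_t=e^{-\lambda t}\Lambda_t$, Fubini's theorem turns the bracket into $\int_{[0,\tau]}(\eps e^{-\lambda t}-e^{-\lambda\tau})\,d\Lambda_t$. Optional projection gives \eqref{Lag}.

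By \eqref{test} and right-continuity, $Y_t\le\eps$ whenever $L_{t+h}>L_{t-}$ for all $h>0$. The other points of $\Gamma$ are left ends of gaps of $\Gamma$ at which $L$ is continuous. They are countably many. Each is a limit of earlier points of $\Gamma$, so none is an atom of $d\Lambda$.
\end{proof}

\section{Properties of the return function and the ruin probability}

From now on $\eps<\eps_0$. We first allow payments only with intensity at most $n$, and study the period up to the next payment. In the statements below, $C$ denotes positive constants independent of $n$.

Fix $n\ge1$, $b>0$ and $K\in\mathbb R$. A \emph{cycle} from $x\ge0$ with floor $b$ consists of a retention $U$ and an intensity $0\le r_t\le n\one_{\{X_t>b\}}$, where $X=x+Z$. Let $\theta$ be the first event of a point process with intensity $r$, and let $\tau_0$ be the first zero of $X$. The return and the excess risk of the cycle are
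\begin{equation}\label{RC}
\begin{aligned}
\cR&=\E\big[e^{-c\theta}(X_\theta+K);\ \theta<\tau_0\big],\\
\cC&=\E\Big[(1-\eps)e^{-\lambda\tau_0}\one_{\{\tau_0<\theta\}}-\lambda\eps\int_0^{\theta\wedge\tau_0}e^{-\lambda t}dt\Big]\in[-\eps,1-\eps].
\end{aligned}
\end{equation}
A cycle from $x=b$ can be repeated independently, with the dividend $X_\theta-b$ paid at the end of each repetition. Put $q_\rho=\E[e^{-\rho\theta};\theta<\tau_0]\le n/(n+\rho)$. By the renewal equations, the resulting strategy satisfies
\begin{equation}\label{renew}
\cR-b-K=(J-b-K)(1-q_c),\qquad \cC=(\E e^{-\lambda\tau}-\eps)(1-q_\lambda).
\end{equation}

For $M\ge0$ let $v^{b,K}(x,M)$ be the supremum of $\cR-M\cC$ over all cycles. It is convex in $M$, with slopes in $[\eps-1,\eps]$, and $v^{b,K}(0,M)=-(1-\eps)M$. We always write $z=v-x-K$, with the same indices on $z$ as on $v$. Call $(b,K)$ \emph{sustainable} if $z^{b,K}(b,M)\ge0$ for all $M\ge0$.

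\begin{lemma}\label{reg}
The value $v^{b,K}(x,M)$ is jointly continuous in $(b,K,x,M)$. Let $(b,K)$ be sustainable and $v=v^{b,K}$. Then $v_x$, $v_{xx}$ and $Mv_M$ are continuous on $[0,\infty)^2$, and
\begin{equation}\label{pen}
\cG v+n\one_{\{x>b\}}z^-=0 .
\end{equation}
Consider the feedback cycle which, at $(X_t,Me^{-\gamma t})$, uses a maximizer in $H$, intensity $n$ on $S=\{x>b,\ z<0\}$ and intensity $0$ elsewhere. It is optimal, and for $M>0$ it has $\cC=-v_M(x,M)$. Finally, with
\[
v^\infty(x,M)=\frac{n(x+K)}{n+c}+\frac{n\,m(1)}{(n+c)^2}+\frac{\lambda\eps M}{n+\lambda},
\]
both $v-v^\infty$ and $(v-v^\infty)_x$ tend to $0$ as $x\to\infty$, uniformly for bounded $M$.
\end{lemma}

\begin{lemma}\label{shape}
If $(b,K)$ is sustainable and $v=v^{b,K}$, then $\max(v_x,1)$ is nonincreasing in $x$. Hence $z$ is quasiconcave in $x$, and $\one_{\{x>b\}}z^-$ is nondecreasing in $x$.
\end{lemma}

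\begin{lemma}\label{saddle}
For each $n$ there are a sustainable pair $(b_n,K_n)$ and a number $M_n\ge0$ such that $v_n=v^{b_n,K_n}$ satisfies
\begin{equation}\label{sad}
z_n(x,M_n)\le0=z_n(b_n,M_n)\le z_n(b_n,M)\qquad(x,M\ge0).
\end{equation}
Moreover $1/C\le b_n\le C$, $-C\le K_n\le K_0-d$ and $M_n\le C$.
\end{lemma}

Suppose $M_n>0$. Let $\pi^n$ run the feedback cycle for $(x,0)$, pay down to $b_n$, and then repeat the feedback cycle for $(b_n,M_n)$. By \eqref{sad} the repeated cycle has $\cC=0$ and $\cR=b_n+K_n$. So \eqref{renew} gives $J(x,\pi^n)=v_n(x,0)$, and $Y=\eps$ at every payment. Apply Lemma \ref{reg} to the remainder of the current cycle. This shows that, from the first payment until ruin,
\[
Y_t=y_n(R_t,A_t),\qquad\text{where }\ y_n(x,\alpha)=\eps-\partial_Mv_n(x,M_ne^{-\gamma\alpha}).
\]

\begin{lemma}\label{mono}
For $0\le M'\le M\le M_n$, the difference $v_n(x,M')-v_n(x,M)$ is nonincreasing in $x$. If $M_n>0$, then
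\begin{equation}\label{corner}
\frac{n\eps}{n+\lambda}\le y_n(x,\alpha)\le\eps+C\Big(\alpha+((b_n-x)^+)^2+\frac1n\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{limit}
Along a subsequence, $(b_n,K_n,M_n)\to(b^*,K,\bM)$ and $v_n\to v$ locally uniformly. Here $b^*>b_0$ and $\bM>0$, and \eqref{FB} holds with a nonincreasing function $B$. On $[0,\infty)\times[0,\bM]$ the following hold.

{\rm(a)} $v_x$ is bounded and continuous. The functions $v_{xx}$ and $Mv_M$ are bounded, and continuous on $\{x<B(M)\}$. Also $z>0$ for $b^*\le x<B(M)$.

{\rm(b)} $v$ is convex and $1$-Lipschitz in $M$. For $M'\le M$, the difference $v(x,M')-v(x,M)$ is nonnegative and nonincreasing in $x$.

{\rm(c)} $b_\infty=B(0)$ is finite and $v(\cdot,0)=g(\cdot,b_\infty)$. The function $G=v(\cdot,\bM)$ satisfies $G'>1$ on $[0,b^*)$.

{\rm(d)} For each $x$ and almost every $\alpha$,
\[
0\le-v_M(x,\bM e^{-\gamma\alpha})\le C\big(\alpha+((b^*-x)^+)^2\big).
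\]
\end{lemma}

\begin{lemma}\label{curve}
The function $B$ is continuous and strictly decreasing on $[0,\bM]$.
\end{lemma}

By (b) and (c), $v_x(x,M)\ge v_x(x,0)>0$. Thus \eqref{feedback} is well defined, and $\beta$ has the properties stated in Theorem \ref{main}.

\section{Proof of the main result}

If $\eps\ge\eps_0$, then $\pi_{b_0}$ has $Y=\eps_0$ at its payment times. It is therefore solvent, and it is optimal by \eqref{V0}. Now let $\eps<\eps_0$.

\medskip\noindent{\bf Step 1. The upper bound.}
Take any strategy, with $M$ and $\Lambda$ as in Theorem \ref{mult}. The process $M$ has drift $-\gamma M_t\one_{\{A_t>0\}}$, and otherwise moves only by jumps to $\bM$.

It\^o's formula applies to $v(R_t,M_t)$. To see this, mollify $v$ in $x$ with a one-sided kernel. By Lemmas \ref{limit}(a) and \ref{curve}, the result is $C^2$ in $x$ and, for $M>0$, $C^1$ in $M$. The mollification can be removed by bounded convergence, because the set $\{t:R_t=\beta(A_t)\}$ is Lebesgue null. This last fact follows from the occupation time formula and $U\ge l$. On $\{A=0\}$ and $\{A=\infty\}$ apply the formula to $R$, and on a gap of $\Gamma$ apply it to the semimartingale $R-\beta(A)$.

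Since $v$ has linear growth and $R\le x+Z$, the term at time infinity vanishes. Using $v(0,M)=-(1-\eps)M$ and \eqref{Lag}, we obtain
\begin{equation}\label{ver}
\begin{aligned}
v(x,0)-J(x,\pi)={}&\E\int_0^\tau e^{-ct}D_t\,dt+\E\int_0^\tau e^{-ct}\big(G'(R_t)-1\big)\,dL^{\rm cont}_t\\
&+\E\sum_{t\in\Gamma}e^{-ct}\big[v(R_{t-},M_{t-})-G(R_t)-(L_t-L_{t-})\big]\\
&+\E\int_{[0,\tau]}e^{-\lambda t}(\eps-Y_t)\,d\Lambda_t .
\end{aligned}
\end{equation}
Here $L^{\rm cont}$ is the continuous part of $L$ and, by \eqref{FB},
\[
D_t=\begin{cases}
H(v_x,v_{xx})-\cA^{U_t}v-\gamma M_tv_M\one_{\{A_t=0\}},&R_t<\beta(A_t),\\
c(R_t-b^*)+\lambda\eps(\bM-M_t)+m(1)-m(U_t),&R_t>\beta(A_t).
\end{cases}
\]
The first three terms of \eqref{ver} are nonnegative, because $v_M\le0$, $v\ge G$ and $G'\ge1$. For a solvent strategy the fourth is nonnegative as well. Hence $V(x)\le v(x,0)=g(x,b_\infty)$.

\medskip\noindent{\bf Step 2. Existence.}
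Consider $\pi^n$ for large $n$ in the subsequence of Lemma \ref{limit}, with $U^n=1$ after the ruin time $\tau_n$. Put
\[
N^n=\sigma\int U^n\,dW,\qquad Q^n=\int(U^n)^2dt,\qquad\Theta^n=\int m(U^n)\,dt .
\]
These processes are tight in $C[0,\infty)$, and $L^n_t\le x+\sup_{s\le t}Z^n_s$. Pass to a subsequence and use Skorokhod's representation. Then, almost surely, $(N^n,Q^n,\Theta^n)\to(N,Q,\Theta)$ locally uniformly, $\tau_n\to\tau_\infty\in[0,\infty]$, and $L^n\to L$ at the continuity points of a nondecreasing right-continuous $L$.

Let $(\mathcal F^0_t)$ be generated by $(N,Q,L)$, and work in its usual augmentation. Then $N$ is a martingale with bracket $\sigma^2Q$. So $N=\sigma\int U\,dW$ for a Brownian motion $W$, where $U=\sqrt{Q'}\in[l,1]$. Since $w\mapsto m(\sqrt w)$ is concave, $\Theta_t\le\int_0^tm(U_s)\,ds$. Hence the reserve $R$ defined by $(U,L)$ is nonnegative on $[0,\tau_\infty]$. As $U\ge l$, it takes negative values immediately after its ruin time $\tau$. Thus $\tau\ge\tau_\infty$.

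The process $L$ is constant on $[\tau_\infty,\infty)$, so $\pi=(U,L)$ is a strategy. By uniform integrability,
\[
J(x,\pi)=c\,\E\int_0^\infty e^{-ct}L_t\,dt=\lim v_n(x,0)=v(x,0).
\]

It remains to check solvency. Let $h\le1$, and let $\omega^n$ be the oscillation of $N^n$ on $[(t-h)^+,t]$. Suppose $L^n_t>L^n_{t-h}$. If $\tau_n>t$, then $A^n_t\le h$ and $R^n_t\ge b_n-\omega^n$. If $\tau_n\le t$, then $\omega^n\ge b_n$ and $Y^n_t\le e^\lambda$. In both cases \eqref{corner} and Lemma \ref{saddle} give
\[
Y^n_t\le\eps+C\big(h+(\omega^n)^2+1/n\big).
\]
Choose $t$ and $t-h$ outside the countable set of fixed discontinuities of $L$. Multiply the inequality by $\min(1,L^n_t-L^n_{t-h})$ and by a bounded continuous nonnegative functional of $(N^n,Q^n,L^n)$ up to time $t$. Take expectations and let $n\to\infty$. Since $\tau\ge\tau_\infty$, we get
\[
\E[e^{-\lambda(\tau-t)}\mid\mathcal F^0_t]\le\eps+C(h+\omega^2)\quad\text{on }\{L_t>L_{t-h}\},
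\]
where $\omega$ is the oscillation of $N$. Given $s\in\Gamma$, let $t\downarrow s$ and $t-h\uparrow s$ strictly, through a countable dense set. This gives $Y_s\le\eps$ and proves (i).

\medskip\noindent{\bf Step 3. Optimal strategies obey \eqref{rule}.}
For a solvent optimal strategy, every term of \eqref{ver} vanishes. The first term gives $R_t<\beta(A_t)$ and $U_t=U^*(R_t,A_t)$ for a.e.\ $t<\tau$. By right-continuity, $R_t\le\beta(A_t)$ for all $t<\tau$. In particular $R\le b^*$ on $\Gamma$.

Since $G'>1$ below $b^*$, the second and third terms give $R_t=b^*$ for $dL$-a.e.\ $t$. A point of $\Gamma$ is either an atom of $dL$, or a continuity point of $R$ that is a limit of such times. So $R=b^*$ on all of $\Gamma$.

Let $t\in\Gamma$. If $A_{t-}=0$, then $R_{t-}\ge R_t=\beta(0)$. If $A_{t-}>0$, then $M_{t-}<\bM$, and the third term gives $v(R_{t-},M_{t-})=G(R_{t-})$. For $M<\bM$ we have $B(M)>b^*$, so Lemma \ref{limit}(a),(b) shows that $v(y,M)>G(y)$ for all $y<B(M)$. Hence $R_{t-}\ge\beta(A_{t-})$.

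\medskip\noindent{\bf Step 4. Strategies obeying \eqref{rule} are solvent and optimal.}
Under \eqref{rule} the set $\Gamma\subset\{R=b^*\}$ is Lebesgue null, and the first three terms of \eqref{ver} vanish. So it suffices to prove $Y=\eps$ on $\Gamma$. By the optional section theorem we need only consider a stopping time in $\Gamma$. We shift it to $0$ and argue conditionally on the past.

Fix $h>0$ and put $\theta_0=0$. Let $\zeta_i$ be the first time after $\theta_{i-1}$ at which $A=h$, and let $\theta_i$ be the first point of $\Gamma$ after $\zeta_i$. On $\{\zeta_i<\tau\}$ let $\cR_i$ and $\cC_i$ be the quantities \eqref{RC} for the piece of path from $\zeta_i$ until just before $\theta_i\wedge\tau$, computed conditionally on $\mathcal F_{\zeta_i}$.

On this piece apply It\^o's formula to $e^{-ct}v(R_t,\kappa M_t)$, for $\kappa\in\{e^{-\gamma h},1,e^{\gamma h}\}$. We have $\cG v\le0$ off the free boundary, and $z\ge0$ for $x\ge b^*$. Therefore
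\[
v(R_{\zeta_i},\kappa M_{\zeta_i})\ge\cR_i-\kappa M_{\zeta_i}\cC_i ,
\]
with equality for $\kappa=1$. Subtracting the equality and using Lemma \ref{limit}(d), we find
\begin{equation}\label{Ci}
0\le\cC_i\le C\big(h+((b^*-R_{\zeta_i})^+)^2\big).
\end{equation}
Put $\Sigma_h=\E\sum_ie^{-\lambda\zeta_i}\cC_i\one_{\{\zeta_i<\tau\}}$. By the definition of $\cC_i$,
\[
\Sigma_h=\E\Big[(1-\eps)e^{-\lambda\tau}\one_{\{A_\tau>h\}}-\lambda\eps\int_0^\tau e^{-\lambda t}\one_{\{A_t\ge h\}}dt\Big].
\]
As $h\downarrow0$ this tends to $Y_0-\eps$, because $\Gamma$ is null and $\tau\notin\Gamma$.

On the other hand, each interval $[\theta_{i-1},\zeta_i)$ has length at least $h$, and $A<h$ on it. The process $((b^*-R)^+)^2$ starts this interval at $0$, is unaffected by payments, and has drift at most $\sigma^2$. So \eqref{Ci} gives
\[
0\le\Sigma_h\le C(1+\sigma^2)\,\E\int_0^\tau e^{-\lambda t}\one_{\{A_t<h\}}dt\longrightarrow0 .
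\]
Thus $Y_0=\eps$, and (ii) is proved.

\medskip\noindent{\bf Step 5. Retention and lump sums.}
Write $g=g(\cdot,b_\infty)$. For $M>0$ and $x<B(M)$ we have $v\le g$, $v_M\le0$ and $v_x\ge g'>0$. Hence
\[
H(1,v_{xx}/v_x)=\frac{cv+\gamma Mv_M-\lambda\eps M}{v_x}<\frac{cg}{g'}=H(1,F''/F').
\]
So $-v_{xx}/v_x>-F''/F'$. The monotonicity of $\hat u$ and the continuity in Lemma \ref{limit}(a) give (iii).

For an optimal strategy $\Gamma$ is null and $\tau>0$. So $\mathbb P(t<\tau,\ A_t>0)>0$ for some $t>0$. Without further payments the reserve would then exceed $b_\infty$ before ruin with positive probability. Hence, with positive probability, the pause ends with a payment. By \eqref{rule} and the strict monotonicity of $\beta$, that payment is a jump of $L$.

In particular a solvent $\pi_b$ has $g(x,b)<g(x,b_\infty)$. Since $g(x,\cdot)$ is nonincreasing on $[b_0,\infty)$, this forces $b>b_\infty$. This proves (iv). \qed

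\section{Appendix}

In the variable $s$ defined by $M=e^{-\gamma s}$, the term $-\gamma Mv_M$ becomes $v_s$, and \eqref{pen} is a uniformly parabolic Bellman equation. We use the following standard facts.

\begin{itemize}
\item[(F1)] Suppose the leading coefficient of such an equation depends only on the control, and the other coefficients and the free term are bounded and measurable. Then the problem on a bounded rectangle with smooth boundary data has a solution in $W^{2,1}_p$ for each $p>2$, with the corresponding estimates \cite[Theorem 1.1 and Remark 1.3]{DKL}.
\item[(F2)] If $v_s+H(v_x,v_{xx})$ is locally H\"older continuous, then $v_s$ and $v_{xx}$ satisfy local H\"older estimates. These hold up to the side of a rectangle that is not part of its parabolic boundary, and up to a lateral side with smooth data \cite{Wa}, \cite[Chapter XIV]{Li}.
\item[(F3)] Stochastic equations with bounded measurable, uniformly nondegenerate coefficients have weak solutions. For large $p$, It\^o's formula holds for $W^{2,1}_p$ functions of uniformly nondegenerate It\^o processes with bounded coefficients \cite[Chapter 2]{Kr}.
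\item[(F4)] For linear uniformly parabolic operators with bounded coefficients, the weak maximum principle holds in $W^{2,1}_{p,\rm loc}$ for large $p$. The strong maximum principle and Hopf's lemma hold for classical supersolutions \cite[Chapters II and VII]{Li}.
\end{itemize}
We also use an elementary consequence of interpolation.
\begin{itemize}
\item[(F5)] If $|w|\le C$ and $|w''|\le C(1+|w'|)$ on an interval of length one, then $w'$ and $w''$ are bounded there by a constant depending only on $C$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{reg}]
With $M_t=Me^{-\gamma t}$, the quantity $\cR-M\cC$ is a payoff discounted at rate $c$. It has running reward $\lambda\eps M_t$, reward $X_\theta+K$ at $\theta$, and reward $-(1-\eps)M_{\tau_0}$ at ruin. Its Bellman equation is \eqref{pen}.

Solve \eqref{pen} by (F1) on expanding rectangles, with boundary data $-(1-\eps)M$. By (F3) the solutions are the values of the problems stopped on leaving the rectangles, so they converge locally uniformly to $v$. The local estimates show that $v$ is a $W^{2,1}_{p,\rm loc}$ solution, and it has linear growth. By (F3) the feedback cycle is optimal.

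The value is $1$-Lipschitz in $K$ and in $M$. Raising the floor from $b$ to $b'$, and replacing $r$ by $r\one_{\{X>b'\}}$, changes the payoff by at most a locally bounded multiple of $n\,\E\int_0^\infty e^{-ct}\one_{\{b<X_t\le b'\}}dt$. By the occupation time formula this is $O(b'-b)$, uniformly over cycles. Joint continuity follows.

If $(b,K)$ is sustainable, then $\one_{\{x>b\}}z^-$ is locally Lipschitz, so (F2) applies for $M>0$. Since $|v_M|\le1$, equation \eqref{pen} shows that $H(v_x,v_{xx})$ extends continuously to $M=0$. By (F5) so does $v_x$, and then so does $v_{xx}$. For an optimal cycle, the affine function $M'\mapsto\cR-M'\cC$ touches $v(x,\cdot)$ from below at $M$. Hence $\cC=-v_M$.

For large $x_0$ and bounded $M$, direct substitution shows that $v^\infty$ solves \eqref{pen} on $x>x_0$. By It\^o's formula, $|v-v^\infty|$ is then at most a constant times $\sup_U\E e^{-cT_0}$, where $T_0$ is the time at which $X$ hits $x_0$. This tends to $0$ as $x\to\infty$. By (F5), $(v-v^\infty)_{xx}$ is bounded, so $(v-v^\infty)_x\to0$ as well.
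\end{proof}

\begin{proof}[Proof of Lemma \ref{shape}]
Put $P(x,s)=e^{-cs}v_x(x,e^{-\gamma s})$, and regard $S$ as a set of points $(x,s)$. The function $H$ is $C^1$ on $\{p>0\}$. So where $P>0$, the difference quotients of $v$ in $x$ solve linear equations with continuous coefficients and locally bounded right sides. It follows that $P\in W^{2,1}_{p,\rm loc}$ on $\{P>0,\ x>0\}$, and that
\begin{equation}\label{Peq}
P_s+\cA^{\hat u}P=n\one_S\,(P-e^{-cs})
\end{equation}
there. At $x=0$, equation \eqref{pen} reads $H(v_x,v_{xx})=-\lambda M$. Hence
\begin{equation}\label{Pbd}
P_x(0,s)<0\quad\text{whenever }P(0,s)>0 .
\end{equation}

\emph{Claim.} Suppose $x_1<x_2$, $\ell>e^{-cs_0}$ and $P(x_1,s_0)<\ell<P(x_2,s_0)$. Let $O_\ell$ be the component of $(x_1,s_0)$ in $\{P<\ell,\ s\ge s_0\}$, and let $s(\ell)>s_0$ be the supremum of $s$ on $O_\ell$. Then $s(\ell)<\infty$, and $\overline S$ contains a point $(x,s(\ell))$ at which $P=\ell$.

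Indeed, the set $\{P>\ell,\ s\ge s_0\}$ is bounded by Lemma \ref{reg}, and $P_s+\cA^{\hat u}P\ge0$ on it. By the maximum principle, its component containing $(x_2,s_0)$ meets the axis $x=0$. A path in this component from $(x_2,s_0)$ to the axis separates $(x_1,s_0)$ from infinity in the quadrant $\{x\ge0,\ s\ge s_0\}$. So $O_\ell$ is bounded.

We have $P=\ell$ on $\overline O_\ell\cap\{s=s(\ell)\}$. Suppose this set misses $\overline S$. Then for small $\eta>0$, the compact set $\overline O_\ell\cap\{s\ge s(\ell)-\eta\}$ also misses $\overline S$, and $P>0$ on it. The right side of \eqref{Peq} vanishes there. The minimum of $P$ on this set is below $\ell$, so by the maximum principle it is attained at $x=0$. This contradicts \eqref{Pbd} and proves the claim.

Next we show that $P\le e^{-cs}$ on $\overline S$. Otherwise, by Lemma \ref{reg}, for some $s'$ the function $P-e^{-cs}$ has a positive maximum on $\overline S\cap\{s\ge s'\}$, at a point $(x_2,s_0)$. There $z\le0$ and $z_x>0$. We cannot have $x_2=b$, since $z(b,\cdot)\ge0$ and $z_x>0$ would keep $S$ away from that point. So $x_2>b$, and the mean value theorem gives $x_1\in(b,x_2)$ with $P(x_1,s_0)\le e^{-cs_0}$.

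Apply the claim with $\ell\uparrow P(x_2,s_0)$. The time $s(\ell)>s_0$ is nondecreasing in $\ell$. So $\ell-e^{-cs(\ell)}$ eventually exceeds the maximum, a contradiction.

The conclusion of the claim is therefore impossible, and its hypothesis never holds. This says that $\max(v_x,1)$ is nonincreasing in $x$. Thus $z$ first increases and then does not increase. Together with $z(b,\cdot)\ge0$, this gives the other two statements.
\end{proof}

\begin{proof}[Proof of Lemma \ref{saddle}]
Choose $\bar b$ so that the cycle from $\bar b$ with $U=1$ and $r=0$ has $\cC=-\eps/2$. Then
\begin{equation}\label{coer}
v^{b,K}(\bar b,M)\ge\eps M/2\quad\text{for all }b,K,M .
\end{equation}
In particular $(\bar b,-\bar b)$ is sustainable.

Let $(b,K)$ be sustainable. Take $M=0$ and use \eqref{renew}. This shows that $b+K$ is at most the supremum of $J$ over repeated cycles. These strategies have $J\le V_0(b)$ and $L_t\le\sup_{s\le t}Z_s$. So $K\le K_0$ and $b+K\le C$. Letting $M\to\infty$ gives $\inf\cC\le0$, so $e^{-\nu b}\le\eps$ by \eqref{renew} and Theorem \ref{gap}(i).

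Thus the sustainable pairs with $K\ge-\bar b$ form a compact set, with bounds independent of $n$. Choose $(b_n,K_n)$ in it with $K_n$ maximal.

We claim that $\inf_Mz_n(x,M)\le0$ for every $x$. This is clear for $x=0$. Suppose $x>0$ and $z_n(x,\cdot)\ge\eta>0$. If $x\le b_n$, every cycle with floor $b_n$ also has floor $x$. If $x>b_n$, then $S$ lies to the right of $x$ by Lemma \ref{shape}, so the optimal feedback cycles have floor $x$. In both cases
\[
v^{x,K_n+\eta}(x,M)\ge v^{x,K_n}(x,M)\ge v_n(x,M)\ge x+K_n+\eta\quad\text{for all }M .
\]
So $(x,K_n+\eta)$ is sustainable, which contradicts maximality.

The function $z_n$ is continuous, quasiconcave in $x$ and convex in $M$. Sion's minimax theorem \cite{Si} allows the order of optimization to be exchanged for such a function when one of the two convex domains is compact. So for each $x_0\ge\bar b$,
\[
\inf_{M\ge0}\ \max_{0\le x\le x_0}z_n(x,M)\le0 .
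\]
By \eqref{coer} the infimum is attained. The sets $\{M:\max_{x\le x_0}z_n(x,M)\le0\}$ are therefore nonempty, closed, nested, and contained in $[0,2(\bar b+K_0)/\eps]$. A common point $M_n$ satisfies \eqref{sad}.

For $M>M_n$, the feedback cycle from $b_n$ has $\cC=-\partial_Mv_n(b_n,M)\le0$. As $M\downarrow M_n$ we have $M\cC\to0$, so $\cR\to b_n+K_n$. By \eqref{renew}, the repeated cycles have $\E e^{-\lambda\tau}\le\eps$ and $J\to b_n+K_n$. Theorem \ref{gap}(ii) gives $K_n\le K_0-d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mono}]
Drop the index $n$ on $v$, $z$ and $b$. Fix $\kappa\in(0,1)$ and put $\Delta(x,M)=v(x,\kappa M)-v(x,M)$. By \eqref{pen},
\begin{equation}\label{Deq}
\begin{aligned}
\gamma M\Delta_M={}&H(v_x+\Delta_x,v_{xx}+\Delta_{xx})-H(v_x,v_{xx})\\
&-c\Delta-\lambda\eps(1-\kappa)M+n\varphi,
\end{aligned}
\end{equation}
where $\varphi=\one_{\{x>b\}}[(z+\Delta)^--z^-]$. By Lemma \ref{reg}, $\Delta$ extends continuously to $x=\infty$, with value $-(1-\kappa)\lambda\eps M/(n+\lambda)$. Equation \eqref{Deq} holds there too, with the two $H$ terms omitted and with $z^-=\infty$, $\varphi=-\Delta$.

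Suppose that $\Delta(x_2,M)-\Delta(x_1,M)$ has a positive maximum over $0\le x_1\le x_2\le\infty$ and $0\le M\le M_n$. Use the subscripts $1$ and $2$ for values at the two maximizing points. We have $M>0$. Also $x_1>0$, because $\Delta\le(1-\eps)(1-\kappa)M=\Delta(0,M)$.

The difference of the $H$ terms is nonnegative at $x_1$ and nonpositive at $x_2$. Moreover $\partial_M(\Delta_2-\Delta_1)\ge0$. So \eqref{Deq} gives
\[
n(\varphi_2-\varphi_1)\ge c(\Delta_2-\Delta_1)>0 .
\]
We show that in fact $\varphi_2\le\varphi_1$.
\begin{itemize}
\item Let $x_1\le b$, so that $\varphi_1=0$. If $x_2\le b$, then $\varphi_2=0$. If $x_2>b$, then $\Delta_2\ge\Delta(b,M)\ge0$ by \eqref{sad} and convexity, so $\varphi_2\le0$.
\item Let $x_1>b$ and $\Delta_1\ge0$. Then $\varphi_i=-\min(\Delta_i,z_i^-)$, and $z_2^-\ge z_1^-$ by Lemma \ref{shape}.
\item Let $x_1>b$ and $\Delta_1<0$. Convexity gives $z_1\le z(x_1,M_n)\le0$. Hence $\varphi_1=-\Delta_1\ge\Delta_2^-\ge\varphi_2$.
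\end{itemize}
This contradiction proves the first statement.

Now let $M_n>0$. Then $y_n$ is nonincreasing in $x$ and, by convexity, nondecreasing in $\alpha$. Comparison with $x=\infty$ gives $y_n\ge\eps'_n:=n\eps/(n+\lambda)$.

For the upper bound, start $\pi^n$ at a payment, take $U=1$ after ruin, and let $0<h\le1$. Since $e^{-\lambda t}Y_t$ is a martingale, $\E Y_h=\eps e^{\lambda h}$. Also $Y_h\ge\eps'_n$. Consider the event
\[
\Omega_h=\{Z_t<-\sqrt h\ \text{ for all }t\in[h/2,h]\}.
\]
Write the martingale part of $Z$ as a time-changed Brownian motion. The event $\Omega_h$ occurs if that Brownian motion stays below $-(1+m(1))\sqrt h$ during $[\sigma^2l^2h/2,\sigma^2h]$. By scaling, $\mathbb P(\Omega_h)\ge p_0>0$, with $p_0$ independent of $h$ and $n$.

On $\Omega_h$, either ruin has occurred and $Y_h\ge1\ge y_n$, or $R_h\le b_n-\sqrt h$ and $A_h\ge h/2$. Therefore
\[
p_0\Big(y_n\big((b_n-\sqrt h)^+,h/2\big)-\eps'_n\Big)\le\eps e^{\lambda h}-\eps'_n .
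\]
Take $h=\max\{2\alpha,((b_n-x)^+)^2\}$ and use monotonicity to obtain \eqref{corner}. If $h=0$ or $h>1$, use $y_n(b_n,0)=\eps$ or $y_n\le1$ instead.
\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
Put $f_n(x,M)=m(1)-c(x+K_n)+\lambda\eps M$. For $x>b_n$, equation \eqref{pen} implies
\[
\cA^1z_n-(n+c)z_n-\gamma M\partial_Mz_n+f_n\le0 .
\]
The function $-c(x+|K_n|)/(n+c)$ satisfies the reverse inequality and lies below $z_n$ at $x=b_n$. Both functions have linear growth, so It\^o's formula shows that it lies below $z_n$ for all $x\ge b_n$. Thus
\begin{equation}\label{penb}
n\one_{\{x>b_n\}}z_n^-\le c(x+|K_n|).
\end{equation}

The functions $v_n$ are locally bounded uniformly in $n$, and $|\partial_Mv_n|\le1$. By \eqref{pen}, \eqref{penb} and (F5), their first two $x$-derivatives are also locally bounded uniformly in $n$. So along a subsequence the parameters converge, and $v_n$ and $\partial_xv_n$ converge locally uniformly. Write $f=\lim f_n$.

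The penalty term eventually vanishes on compact subsets of $\{x<b^*\}\cup\{z>0\}$. By (F2), $\cG v=0$ holds classically on this set. It holds up to $M=0$, as in Lemma \ref{reg}. Statements (b) and (d) are limits of Lemma \ref{mono}, with \eqref{corner} integrated in $M$.

By \eqref{penb}, $z\ge0$ for $x\ge b^*$. With \eqref{sad} this gives $G(x)=x+K$ for $x\ge b^*$. By Lemma \ref{shape} and \eqref{sad}, the function $G_n=v_n(\cdot,M_n)$ is concave on $[0,b_n]$, with slope at least $1$. So the same is true of $G$ on $[0,b^*]$.

At $(b_n,M_n)$ we have $z_n=\partial_xz_n=M\partial_Mz_n=0$ and $\partial_{xx}z_n\le0$. Hence \eqref{pen} gives $f_n(b_n,M_n)\ge0$. On the other hand, \eqref{pen} and \eqref{corner} give
\[
\cA^1G_n-cG_n+\lambda\eps M_n\le\frac{\gamma\lambda\eps M_n}{n+\lambda}.
\]
Passing to the limit in distributions on $x>b^*$, we get $f(x,\bM)\le0$ there. Thus $f(b^*,\bM)=0$, which is the last identity in \eqref{FB}. Since $K\le K_0-d$, it gives $b^*\ge b_0+d$. If $\bM$ were $0$, then $G$ would be a positive multiple of $F$ on $[0,b^*]$, and so would not be concave. Hence $\bM>0$.

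By (b), $v_x(x,M)\le G'(x)=1$ for $x\ge b^*$ and $M\le\bM$. On this set $z$ is therefore nonnegative and nonincreasing in both variables. Define
\[
B(M)=\inf\{x\ge b^*:z(x,M)=0\}.
\]
On $[0,B(0))$ the function $v(\cdot,0)$ is a multiple of $F$. The multiple is positive because $b^*+K>0$. Since $F'(\infty)=\infty$, we have $B(0)<\infty$. The continuity of $v_x$ now gives \eqref{FB}, statement (a), and $v(\cdot,0)=g(\cdot,B(0))$.

Finally, suppose $G'(x_0)=1$ for some $x_0<b^*$. By concavity, $G=x+K$ on $(x_0,b^*)$. There $\cG v=0$ reads $\gamma\bM v_M=c(b^*-x)>0$, which contradicts (b). This completes (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{curve}]
The zero set of $z$ is closed and $B$ is nonincreasing, so $B$ is right-continuous. Suppose $B(M_0-)>B(M_0)$. By (F2), the equation $\cG v=0$ holds for $0<x<B(M_0-)$ up to and including $M=M_0$, with the left derivative in $M$. For $B(M_0)<x<B(M_0-)$ it reads
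\[
\gamma M_0\,\partial_M^-v(x,M_0)=m(1)-c(x+K)+\lambda\eps M_0 .
\]
The right side is strictly decreasing in $x$. The left side is nondecreasing, by Lemma \ref{limit}(b). So $B$ is continuous.

Suppose next that $B$ equals a constant $x_0$ near some $M_0\in(0,\bM)$. For small $\eta>0$ put
\[
\Xi(x,M)=v(x,(1+\eta)M)+v(x,(1-\eta)M)-2v(x,M)\ge0 .
\]
On $(0,x_0)\times(0,M_0]$ all three terms are classical solutions. With $\hat u=\hat u(v_x,v_{xx})(x,M)$, it follows that
\[
\gamma M\,\Xi_M\ge\cA^{\hat u}\Xi-c\,\Xi .
\]
By \eqref{FB}, $\Xi=\Xi_x=0$ at $(x_0,M_0)$. Hopf's lemma and the strong maximum principle give $\Xi\equiv0$ on this region.

The convex function $v(x,\cdot)$ is therefore affine on $[0,M_0]$ for each $x<x_0$. Write $v=g(x)-M(y(x)-\eps)$, where $g=g(\cdot,b_\infty)$. By Lemma \ref{limit}(b), $y\ge\eps$ and $y'\le0$. The equation becomes
\[
\max_u\cA^u(g-My)=cg-\lambda My\qquad(0\le M\le M_0).
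\]
Fix $x\in I\subset(0,x_0)$, and let $u$ be the maximizer for $M=M_0/2$. The affine function $M\mapsto\cA^u(g-My)(x)$ lies below the right side and touches it at an interior point, so the two coincide. Thus $u$ is the maximizer for every $M\in[0,M_0]$. In particular $u=U_0(x)\in(l,1)$, $\cA^ug=cg$ and $\cA^uy=\lambda y$.

The first order condition in $u$ gives
\[
m'(u)g'+\sigma^2ug''=0=m'(u)y'+\sigma^2uy'' .
\]
Hence $(y',y'')=(y'/g')(g',g'')$ at $x$, and so $\lambda y=(y'/g')\,cg\le0$. This contradicts $y\ge\eps$. Therefore $B$ is strictly decreasing.
\end{proof}

\end{document}
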